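# The Price of Discretization in High Dimensional Latent Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the latent Gaussian copula model, binary variables arise by thresholding a Gaussian vector with a sparse precision matrix. Fan, Liu, Ning and Zou estimated this matrix with entrywise error $K^2\sqrt{\log d/n}$, where $K$ bounds its matrix $\ell_1$ norm. For Gaussian data the factor $K^2$ can be reduced to $K$. We prove that for binary data it cannot. Their entrywise bound and their signal strength condition are minimax optimal, and so are their spectral and Frobenius bounds for sufficiently sparse graphs. Dichotomization therefore costs a factor $K^2$ in sample size, even with balanced cutoffs and all correlations at most $1/2$. More generally, with $L$ ordered categories no choice of cutoffs beats the rate $(K+K^2/L^2)\sqrt{\log d/n}$. Explicit cutoffs attain this rate under a sample size condition, so order $\sqrt K$ categories are necessary and sufficient to match the latent data. For mixed Gaussian and binary data with $d_2$ binary variables, we obtain the sharp rate $K^2\sqrt{\log d_2/n}+K^{3/2}\sqrt{\log d/n}$.

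**Keyword:** Discrete data, Gaussian copula, Latent variable, Maximal correlation, Minimax lower bound, Mixed data, Precision matrix

## 1 Introduction

Gaussian graphical models describe conditional independence through the zeros of a precision matrix $\Omega$. A sparse $\Omega$ can be estimated even when the dimension $d$ exceeds the sample size $n$, for example by the CLIME method of Cai et al. (2011). Liu et al. (2012) and Xue and Zou (2012) extended such methods to continuous data with unknown margins. Fan et al. (2014) treated binary and mixed data by thresholding a latent Gaussian copula. Ordinal extensions were given by Quan et al. (2018), Feng and Ning (2019) and Göbler et al. (2022).

A central conclusion of Fan et al. (2014) is that binary data yield the rates available for observed latent variables. Their rank-based CLIME estimator has entrywise error $K^2\sqrt{\log d/n}$ when $\|\Omega\|_{L_1}\le K$, just as CLIME does for Gaussian data. However, the Gaussian CLIME bound is not optimal. Cai et al. (2016) replaced $K^2$ by $K$ over classes with bounded condition number and proved a matching lower bound. Misra et al. (2020) recovered Gaussian graphs from a number of samples that depends only on the dimension, the degree and the smallest partial correlation. For continuous copula data, Zhao (2026) obtained bounds free of the $\ell_1$ norm under a restricted eigenvalue condition. One might therefore expect that $K^2$ can be improved for binary data too.

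The lower bounds that we know for this problem are inherited from the Gaussian model, so they cannot detect a loss from discretization. In related problems, Singh and Póczos (2017) showed that rank-based estimation of mutual information breaks down as a correlation tends to one, a case excluded here. Dirksen et al. (2025) found that multi-bit quantization improves the eigenvalue dependence of particular subspace estimators.

In this paper we determine the minimax dependence on $K$ over the parameter class of Fan et al. (2014). The entrywise rates are as follows.

| Data | Rate | Attained by |
|---|---|---|
| Binary | $K^2\sqrt{\log d/n}$ | Fan et al. (2014) |
| $L$ categories, best cutoffs | $(K+K^2/L^2)\sqrt{\log d/n}$ | Section 4 |
| Gaussian and $d_2$ binary variables | $K^2\sqrt{\log d_2/n}+K^{3/2}\sqrt{\log d/n}$ | Section 5 |
| Latent variables observed | $K\sqrt{\log d/n}$ | Section 4 |

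The lower bounds, capped at the trivial error $K$, hold for every $n$. The last three upper bounds require a sample size condition. Thus the estimator of Fan et al. (2014) is rate optimal, although it uses only $2\times2$ tables. Its agreement with the best rate for latent data holds only when $K$ is bounded.

The lower bounds hide a Gaussian graphical model in the sums of nearly collinear triples. We show that a discretized triple is no more informative, in a $\chi^2$ sense, than a record that reveals its sum with probability $O(L^2/K)$ and is otherwise missing. Comparison with an erasure channel is a known device; see Polyanskiy and Wu (2017). The new steps are the bound $O(L^2/K)$, uniform over all cutoffs, and its conversion into a Gaussian problem with a smaller sample size.

Section 2 recalls the model and the known upper bounds. Section 3 gives the lower bounds, Section 4 the matching estimator for ordinal data, and Section 5 the rate for mixed data. Section 6 discusses the limits of the results. Proofs are in the appendix.

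## 2 Background

### 2.1 Notation

We write $\|\cdot\|_{\max}$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{L_1}$ for the largest absolute entry, the spectral norm, the Frobenius norm and the largest absolute column sum of a matrix. Let $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. A graph is identified with its edge set and with its adjacency matrix. The standard normal density and distribution function are $\phi$ and $\Phi$. Put
$$r_n=\sqrt{\log d/n}.$$
The constants $c,C>0$ may change from line to line. They are absolute in the lower bounds. In the upper bounds they may depend on the constants $\delta$ and $M$ below.

### 2.2 Latent Gaussian Copula Model

**Definition 2.1 ($L$-level data).** Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix. An $L$-level observation $X$ records, for each $j$, which of at most $L$ intervals partitioning $\mathbb R$ contains $Z_j$. The endpoints are called cutoffs and may depend on $j$. For $L=\infty$ we set $X=Z$.

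We observe $n$ independent copies of $X$. For $L=2$ we write $X_j=I(Z_j>\Delta_j)$. This is the binary model of Fan et al. (2014), because monotone marginal transformations are absorbed into the cutoffs. Their conditions are:

(A1) $|\Sigma_{jl}|\le1-\delta$ for all $j\ne l$.

(A2) $|\Delta_j|\le M$ for every binary variable.

Let $\mathcal U=\mathcal U(q,s_0,K)$ consist of the matrices $\Omega=(\omega_{jl})\succ0$ whose inverse is a correlation matrix satisfying (A1), and for which
$$\|\Omega\|_{L_1}\le K,\qquad \max_j\sum_l|\omega_{jl}|^q\le s_0 .$$
For $q=0$ the sum counts nonzero entries. Throughout, $d\ge6$, $K\ge8$, $0\le q<1$, $0<\delta\le1/2$ and $s_0\ge6K^q$. For $q>0$ the last condition loses only a constant, since $\|\Omega\|_{L_1}\le s_0^{1/q}$ holds automatically.

Define an inflation factor, an entrywise rate and an effective degree by
$$\kappa_L=1+K/L^2,\qquad \epsilon_L=K\min\{1,\kappa_Lr_n\},\qquad k_L=\min\{s_0\epsilon_L^{-q},\,K/\epsilon_L\}.$$
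We say that an estimator attains the $L$-level rates if, for every $\Omega\in\mathcal U$, with probability at least $1-d^{-1}$,
$$\|\widehat\Omega-\Omega\|_{\max}\le C\epsilon_L,\qquad \|\widehat\Omega-\Omega\|_2\le Ck_L\epsilon_L,\qquad d^{-1}\|\widehat\Omega-\Omega\|_F^2\le Ck_L\epsilon_L^2. \tag{1}$$

For binary data with unknown cutoffs satisfying (A2), Fan et al. (2014) construct a rank-based estimator $\widehat R$ of $\Sigma$. The exponential inequality in their Theorem 3.1 gives, with probability at least $1-d^{-2}$,
$$\|\widehat R-\Sigma\|_{\max}\le C_0r_n. \tag{2}$$
Their estimator $\widehat\Omega_C$ symmetrizes the CLIME solution
$$\widehat\Omega_1\in\arg\min\Big\{\sum_{j,l}|\Theta_{jl}|:\ \|\widehat R\Theta-I\|_{\max}\le C_0Kr_n\Big\} \tag{3}$$
by keeping the entry of smaller magnitude in each transposed pair. It attains (1) with $L=2$. In particular, its spectral error is at most $CK^{2-2q}s_0r_n^{1-q}$. This is their Theorem 4.2 combined with the trivial bound of order $K$. We use the squared Frobenius form of Cai et al. (2011), and recall the short argument in Appendix A.5.

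## 3 Lower Bounds for Binary and Ordinal Data

### 3.1 The Construction

Let $m=\lfloor d/3\rfloor$ and divide the first $3m$ coordinates into consecutive triples $Z_{(1)},\dots,Z_{(m)}$. Any remaining coordinates are independent standard normal variables, and we omit them from the formulas. Put
$$u=(1,1,1)^T/\sqrt3,\qquad \nu=4/K,\qquad \sigma^2=3/(2+\nu).$$
For an $m\times m$ correlation matrix $\Gamma$, take independent vectors $g\sim N_m(0,\Gamma)$ and $W_1,\dots,W_m\sim N_3(0,I-uu^T)$, and set
$$Z_{(x)}=\sigma\big(W_x+\sqrt\nu\,g_xu\big). \tag{4}$$
The precision matrix of $Z$ is
$$\Omega=\sigma^{-2}\big\{I_m\otimes(I-uu^T)+\nu^{-1}\Gamma^{-1}\otimes uu^T\big\}. \tag{5}$$

Given a graph $A$ on $\{1,\dots,m\}$ with degrees at most $k$, where $k\ge1$, and a number $0<\theta\le1/(3k)$, define
$$G=(I-\theta A)^{-1},\qquad D=\mathrm{diag}(G),\qquad \Gamma_A=D^{-1/2}GD^{-1/2}.$$
Let $\Omega_A$ be (5) with $\Gamma=\Gamma_A$. Let $\Omega_0$ correspond to the empty graph.

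**Lemma 3.1.** *The inverse of $\Omega_A$ is a correlation matrix with off-diagonal entries in $[-1/2,1/2]$, and $\|\Omega_A\|_{L_1}\le K$. Entries of $\Omega_A$ within a triple are at least $K/36$. Entries between triples $x\ne y$ have magnitude in $[K\theta/18,K\theta/8]$ if $A_{xy}=1$, and vanish otherwise. Consequently $\Omega_A\in\mathcal U$ whenever $6k(K\theta)^q\le s_0$.*

### 3.2 Comparison with Missing Data

The latent triple determines $g_x$ exactly. The next lemma shows that the discretized triple is only weakly correlated with it.

**Lemma 3.2.** *Let $X_{(x)}$ be an $L$-level observation of the triple (4), with arbitrary cutoffs. Every square integrable function $F$ satisfies*
$$\mathrm{Var}\big\{\mathbb E[F(X_{(x)})\mid g_x]\big\}\le p_x\,\mathrm{Var}\{F(X_{(x)})\} \tag{6}$$
*with $p_x=p(L):=\min\{1,84L^2/K\}$. In particular, $p(L)\le85/\kappa_L$.*

Let $P_\Gamma$ denote the law of all $n$ observations under (4).

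**Theorem 3.1.** *Consider a finitely supported prior on matrices $\Gamma=I+E$, where $E$ is symmetric, $E\ge0$, $\mathrm{diag}(E)=0$ and $\|E\|_{L_1}\le1/2$. Suppose that (6) holds with constants $p_x\le1$, and that $p_xp_y\le\varrho$ whenever $E_{xy}>0$ for some $E$ in the support. Then*
$$1+\chi^2(\mathbb EP_\Gamma,\,P_I)\le\mathbb E\det(I-EE')^{-n\varrho}, \tag{7}$$
*where $E$ and $E'$ are independent draws from the prior.*

For $n'$ exact observations of $g$, the left side of (7) equals $\mathbb E\det(I-EE')^{-n'/2}$. Hence, against any such prior, $n$ observations with $L$ levels are worth at most $2np(L)^2$ Gaussian observations.

### 3.3 Minimax Lower Bounds

**Theorem 3.2.** *Let $n\ge1$ and $2\le L\le\infty$. Fix arbitrary cutoffs, which may be known to the statistician, and put $\bar k=\min\{k_L,d^{1/5}\}$. For every estimator $\widehat\Omega$, each of the events*
$$\|\widehat\Omega-\Omega\|_{\max}\ge c\epsilon_L,\qquad \|\widehat\Omega-\Omega\|_2\ge c\bar k\epsilon_L,\qquad d^{-1}\|\widehat\Omega-\Omega\|_F^2\ge c\bar k\epsilon_L^2$$
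*has probability at least $1/4$ for some $\Omega\in\mathcal U$.*

Comparison with (1) gives the following.

**Corollary 3.1.** *For binary data under (A2), $\widehat\Omega_C$ is minimax rate optimal over $\mathcal U(q,s_0,K)$ in the entrywise norm, jointly in $n,d,s_0$ and $K$. If $k_2\le d^{1/5}$, it is also optimal in the spectral and Frobenius norms.*

The condition $k_2\le d^{1/5}$ holds, for example, if $d\ge n^{5/2}$, or if $q=0$ and $s_0\le d^{1/5}$. We turn to graph recovery.

**Theorem 3.3.** *Fix $L$ and arbitrary known cutoffs. Suppose that $0<w\le K/54$ and $w\le cK\kappa_Lr_n$. Then every estimator of the latent graph is wrong with probability at least $1/4$ for some $\Omega\in\mathcal U(0,6,K)$ whose nonzero off-diagonal entries all have magnitude at least $w$.*

Fan et al. (2014) prove sign consistency when the nonzero entries exceed $CK^2r_n$. Theorem 3.3 shows that this order is necessary.

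The choice $w=K/54$ gives graphs of degree at most five whose nonzero partial correlations have magnitude at least $1/54$. By Theorem 1 of Misra et al. (2020), $O(\log d)$ Gaussian observations recover every such graph with probability $0.9$, whatever $K$ is. With binary observations, order $K^2\log d$ are necessary.

## 4 Latent Graph Estimation for Ordinal Data

### 4.1 A One-Step Estimator

We now choose cutoffs that attain the lower bound. Let $\ell=\min\{L,\lceil\sqrt K\rceil\}$ and cut every variable at the known points
$$\log\{t/(\ell-t)\},\qquad t=1,\dots,\ell-1. \tag{8}$$
When $L=\infty$, the statistician can apply these cutoffs to $Z$.

Score the categories by $Y_j=\mathbb E(Z_j\mid X_j)$, and let $\beta=(\mathbb EY_1^2)^2$. For $|\rho|\le1-\delta$, let $h(\rho)=\mathbb E(Y_1Y_2)$ when $\Sigma_{12}=\rho$. Extend $h$ continuously to $\mathbb R$ with slope $\beta$. Appendix A.6 shows that $h$ is strictly increasing. Let $S^Y$ be the sample second moment matrix of $Y$, and define
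$$\widehat R_{jl}=h^{-1}(S^Y_{jl})\quad(j\ne l),\qquad \widehat R_{jj}=1+(S^Y_{jj}-\mathbb EY_1^2)/\beta. \tag{9}$$
The diagonal is deliberately left random. Its fluctuations cancel those of the other entries in the nearly singular directions of $\Sigma$.

Compute $\widehat\Omega_1$ from (3), with $C_0$ sufficiently large. Then apply the one-step correction of Janková and van de Geer (2015),
$$\widehat T=\widehat\Omega_1+\widehat\Omega_1^T-\widehat\Omega_1^T\widehat R\,\widehat\Omega_1. \tag{10}$$
The estimator $\widehat\Omega_T$ keeps the entries of $\widehat T$ of magnitude greater than $2C_1\epsilon_L$ and sets the others to zero. Here $C_1$ is a sufficiently large constant.

### 4.2 Theoretical Properties

**Lemma 4.1.** *If $\Omega\in\mathcal U$ and a symmetric matrix $\widehat R$ satisfies (2), then*
$$\|\widehat T-\Omega\|_{\max}\le\|\Omega(\widehat R-\Sigma)\Omega\|_{\max}+CKr_n\cdot s_0(K^2r_n)^{1-q}.$$

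**Theorem 4.1.** *Let $2\le L\le\infty$ and assume that*
$$s_0(K^2r_n)^{1-q}\le\kappa_L. \tag{11}$$
*With the cutoffs (8), $\widehat\Omega_T$ attains the $L$-level rates (1). On the same event it recovers the sign pattern of $\Omega$, provided that all nonzero entries exceed $3C_1\epsilon_L$ in magnitude.*

The left side of (11) is the spectral rate of Fan et al. (2014). So (11) eventually holds for every $L$ whenever their theorem gives spectral consistency. In that regime, Theorems 3.2 and 4.1 show that the best $L$-level scale inflates the minimax entrywise error by a factor of exact order $1+K/L^2$ relative to observing $Z$. The factor is bounded if and only if $L$ is at least of order $\sqrt K$.

**Remark 4.1.** Unknown continuous margins cause no such loss. Let $\widehat R$ be the normal-score correlation matrix, let $S^Z$ be the sample second moment matrix of $Z$, and put $D^Z=\mathrm{diag}(S^Z)-I$. For $d\ge\log n$, Proposition 3.4 of Zhao (2026) gives, with probability at least $1-C/d$,
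$$\|\widehat R-S^Z+(D^Z\Sigma+\Sigma D^Z)/2\|_{\max}\le Cr_n^2.$$
Assume (11) with $L=\infty$, so that $K^2r_n\le1$. This expansion and (17) below yield (2) and $\|\Omega(\widehat R-\Sigma)\Omega\|_{\max}\le CKr_n$. Lemma 4.1 then gives entrywise error $CKr_n$.

## 5 Latent Graph Estimation for Mixed Data

Suppose that $X_j=I(Z_j>\Delta_j)$ for $j$ in a set $B$ of size $d_2$, and $X_j=Z_j$ otherwise. This is the latent Gaussian model for mixed data. It is contained in the latent Gaussian copula model, so the lower bound below applies to both.

Let $\widehat\Delta_j$ be $\Phi^{-1}(1-\bar X_j)$ clipped to $[-M,M]$. Define a symmetric matrix $\widehat R$ as follows.

- On $B\times B$, use the estimator of Fan et al. (2014).
- On $B^c\times B^c$, including the diagonal, use the sample second moments.
- For $j\in B$ and $l\notin B$, use the biserial estimator $n^{-1}\sum_iX_{ij}X_{il}/\phi(\widehat\Delta_j)$.

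Compute $\widehat T$ from (3) and (10).

**Theorem 5.1.** *Let $6\le d_2\le d$ and*
$$\epsilon_{\rm mix}=K^2\sqrt{\log d_2/n}+K^{3/2}\sqrt{\log d/n}.$$

*(1) (Lower bound) For arbitrary known cutoffs and every estimator, $\|\widehat\Omega-\Omega\|_{\max}\ge c\min\{K,\epsilon_{\rm mix}\}$ with probability at least $1/4$ for some $\Omega\in\mathcal U$.*

*(2) (Upper bound) Suppose that the unknown cutoffs satisfy (A2) and that $s_0(K^2r_n)^{1-q}\le\sqrt K$. Then, for every $\Omega\in\mathcal U$, $\|\widehat T-\Omega\|_{\max}\le C\epsilon_{\rm mix}$ with probability at least $1-d_2^{-1}$.*

Six binary variables already force the factor $K^2$. The bound $K^2\sqrt{\log d/n}$ of Fan et al. (2014) is optimal when $\log d_2$ is comparable to $\log d$. Under the conditions of part (2), it can be improved when $\log d_2=o(\log d)$ and $K\to\infty$.

## 6 Discussion

Condition (A1) excludes nearly collinear pairs, and this suffices for estimating $\Sigma$ entrywise at the Gaussian rate. It allows nearly collinear triples, and these determine the difficulty of estimating $\Omega$. Our least favorable correlation matrices have smallest eigenvalue of order $1/K$. We do not claim a separation over classes with bounded condition number, or for latent principal component analysis.

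Three restrictions remain. The matching estimator for a growing number of categories uses known cutoffs, and the one for mixed data uses standard Gaussian continuous margins. Both require a sample size condition that we have not shown to be necessary. Finally, the exponent $1/5$ in Theorem 3.2 has not been optimized.

## A Appendix

### A.1 Proof of Lemma 3.1

*Proof.* The matrix $G-I=\sum_{t\ge1}\theta^tA^t$ is nonnegative, with row sums at most $1/2$. Hence $1\le D_{xx}\le3/2$, and $E=\Gamma_A-I$ satisfies
$$\tfrac23\theta A\le E\le G-I,\qquad \mathrm{diag}(E)=0,\qquad \|E\|_{L_1}\le\tfrac12. \tag{12}$$
By (4), each variance is $\sigma^2(2+\nu)/3=1$. The correlations equal $-(1-\nu)/(2+\nu)$ within a triple and $\nu\Gamma_{xy}/(2+\nu)$ between triples. All of them lie in $[-1/2,1/2]$.

We have $2/3\le\sigma^{-2}\le1$ and $\Gamma_A^{-1}=D^{1/2}(I-\theta A)D^{1/2}$, so $\|\Gamma_A^{-1}\|_{L_1}\le2$. Thus (5) gives $\|\Omega_A\|_{L_1}\le4/3+K/2\le K$.

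An entry within triple $x$ is at least $\sigma^{-2}(KD_{xx}/12-1/3)\ge K/36$. An entry between triples $x$ and $y$ has magnitude $\sigma^{-2}(K/12)\theta A_{xy}\sqrt{D_{xx}D_{yy}}$, which has the stated range. Each row therefore has $\sum_l|\omega_{jl}|^q\le3K^q+3k(K\theta)^q\le s_0$. □

### A.2 Proof of Lemma 3.2

*Proof.* Inequality (6) always holds with constant one, so we may assume $L<\infty$. Divide the cutoffs by $\sigma$. They partition $\mathbb R^3$ into boxes $b=I_1\times I_2\times I_3$. Let
$$\pi_b(t)=\mathbb P\{W_x+(t/3)(1,1,1)^T\in b\}.$$
Given $g_x$, box $b$ is observed with probability $\pi_b(\sqrt{3\nu}\,g_x)$.

The vector in this definition is distributed as three independent standard normal variables conditioned to have sum $t$. Therefore $\pi_b=a_b/a$, where
$$a_b=f_1*f_2*f_3,\qquad f_i=\phi\,1_{I_i},$$
and $a$ is the $N(0,3)$ density.

Each $f_i$ is unimodal, so its distributional derivative has total mass at most $2\phi(0)$. Hence $a_b''=f_1'*f_2'*f_3$ is bounded by $4\phi(0)^3$, and $a_b$ has a Lipschitz derivative. For every real $s$,
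$$0\le a_b(s)\le a_b(0)+a_b'(0)s+2\phi(0)^3s^2.$$
Minimizing over $s$ gives $a_b'(0)^2\le8\phi(0)^3a_b(0)$, which is the classical inequality of Glaeser. In particular, $a_b'(0)=0$ whenever $a_b(0)=0$.

If $a_b(0)>0$, then $b$ meets the plane $z_1+z_2+z_3=0$. Index the boxes in their natural order by points of $\{1,\dots,L\}^3$. Each line of indices with direction $(1,1,1)$ contains at most one box that meets this plane, because all three coordinates increase strictly along the line. There are $L^3-(L-1)^3\le3L^2$ such lines. Since $a'(0)=0$ and $a(0)=\phi(0)/\sqrt3$,
$$\sum_{b:\,\pi_b(0)>0}\frac{\pi_b'(0)^2}{\pi_b(0)}\le\frac{3L^2\cdot8\phi(0)^3}{a(0)}=\frac{12\sqrt3}{\pi}L^2\le7L^2 .$$
This bound is uniform in the cutoffs. A shift of $t$ is equivalent to a shift of the cutoffs, so the bound holds at every $t$.

Let $F$ have mean zero and put $\psi(t)=\sum_bF(b)\pi_b(t)$. The Cauchy–Schwarz inequality gives $\psi'(t)^2\le7L^2\sum_bF(b)^2\pi_b(t)$. By the Gaussian Poincaré inequality,
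$$\mathrm{Var}\,\psi(\sqrt{3\nu}\,g_x)\le3\nu\cdot7L^2\,\mathbb EF^2=(84L^2/K)\,\mathbb EF^2.$$
Finally, $p(L)\kappa_L=p(L)+p(L)K/L^2\le85$. □

### A.3 Proof of Theorem 3.1

We use the following form of the inequality of Finner (1992). Let $\xi_x$ be independent variables, and let $f_{xy}\ge0$ be a function of $(\xi_x,\xi_y)$. If symmetric weights $w_{xy}\ge0$ satisfy $\sum_{y\ne x}w_{xy}\le1$ for every $x$, then
$$\mathbb E\prod_{x<y}f_{xy}^{w_{xy}}\le\prod_{x<y}(\mathbb Ef_{xy})^{w_{xy}}.$$

*Proof.* Let $g_{ix}$ and $X_{i(x)}$ be the hidden variable and the observed triple $x$ in observation $i$. Under $\Gamma=I$, these pairs are independent over $(i,x)$. All norms and conditional expectations below refer to this null law.

Let $\mathcal L$ be the likelihood ratio of the array $(g_{ix})$ under the mixture. The conditional law of the data given this array does not depend on $\Gamma$. So the likelihood ratio of the data is $(\bigotimes_{i,x}\mathcal T_{ix})\mathcal L$, where $\mathcal T_{ix}f=\mathbb E[f(g_{ix})\mid X_{i(x)}]$.

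The operator $\mathcal T_{ix}$ preserves constants and means. By (6), its adjoint has squared norm at most $p_x$ on centered functions. Hence
$$\mathcal T_{ix}^*\mathcal T_{ix}\preceq(1-p_x)\Pi+p_x\,\mathrm{Id},$$
where $\Pi$ is the projection onto constants. Tensor products preserve the order of positive semidefinite operators. Expanding the product gives
$$1+\chi^2\le\mathbb E_\xi\big\|\mathbb E[\mathcal L\mid g_{ix}:\xi_{ix}=1]\big\|^2,$$
where the $\xi_{ix}$ are independent Bernoulli$(p_x)$ variables.

For one observation, let $E_\xi$ be the principal submatrix of $E$ on $\{x:\xi_x=1\}$. A Gaussian integral shows that the likelihood ratios of $N(0,I+E_\xi)$ and $N(0,I+E'_\xi)$ have inner product $\det(I-E_\xi E'_\xi)^{-1/2}$. Thus
$$1+\chi^2\le\mathbb E\,\Psi(E,E')^n,\qquad \Psi(E,E')=\mathbb E_\xi\det(I-E_\xi E'_\xi)^{-1/2}.$$

Put $H=\sum_{t\ge1}t^{-1}E'(EE')^{t-1}$. This matrix is symmetric, with entries in $[0,2/3]$. The weights $w_{xy}=E_{xy}H_{xy}$ vanish on the diagonal, have row sums at most $1/3$, and satisfy
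$$\sum_{x<y}w_{xy}=\tfrac12\mathrm{Tr}(EH)=-\tfrac12\log\det(I-EE').$$
Expand $\mathrm{Tr}(E_\xi E'_\xi)^t$ as a sum over closed walks. All terms are nonnegative, so we may drop every indicator except those at the two ends of the first step. This gives
$$-\tfrac12\log\det(I-E_\xi E'_\xi)=\sum_{t\ge1}\frac{\mathrm{Tr}(E_\xi E'_\xi)^t}{2t}\le\sum_{x<y}w_{xy}\xi_x\xi_y.$$
If $w_{xy}>0$, then $\mathbb Ee^{\xi_x\xi_y}=1+(e-1)p_xp_y\le e^{2\varrho}$. Finner's inequality now yields
$$\Psi(E,E')\le\exp\Big(2\varrho\sum_{x<y}w_{xy}\Big)=\det(I-EE')^{-\varrho}.\qquad\square$$

### A.4 Proofs of Theorems 3.2 and 3.3

By (12), Theorem 3.1 applies to every prior on the matrices $\Gamma_A$. We use Le Cam's argument in the following form. If $\chi^2\le1$, the mixture is within total variation distance $1/2$ of $P_I$, so every test has an error probability of at least $1/4$. If, in addition, every $\Omega_A$ in the support is at distance at least $2s$ from $\Omega_0$, then every estimator has error at least $s$ with probability at least $1/4$ at $\Omega_0$ or at some $\Omega_A$.

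**Lemma A.1.** *Let $A$ be a single edge, chosen uniformly among $r$ pairs $\{x,y\}$ with $p_xp_y\le\varrho$. If $\theta\le1/3$ and $3n\varrho\theta^2\le\log(1+r)$, then $\chi^2\le1$.*

*Proof.* Here $E=\theta A$. For distinct edges $EE'$ is nilpotent, so $\det(I-EE')=1$. For equal edges the determinant is $(1-\theta^2)^2\ge e^{-3\theta^2}$. Therefore (7) gives $\chi^2\le(e^{3n\varrho\theta^2}-1)/r\le1$. □

*Proof of Theorem 3.3.* Take all $r=\binom m2$ pairs, $\varrho=p(L)^2$ and $\theta=18w/K\le1/3$. We have $1+r\ge m\ge d^{1/3}$ and $n\varrho\theta^2\le(18\cdot85c)^2\log d$. So Lemma A.1 applies when $c$ is small. By Lemma 3.1, $\Omega_0$ and all the $\Omega_A$ belong to $\mathcal U(0,6,K)$ and have the required signal strength. Each $\Omega_A$ has a different graph from $\Omega_0$. □

*Proof of Theorem 3.2.* Let $\varrho=p(L)^2$ and $\theta=c_1\epsilon_L/K$ for a small absolute constant $c_1\le1/3$. Then
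$$n\varrho\theta^2\le c_2\log d,\qquad c_2=(85c_1)^2. \tag{13}$$

*Step 1: the entrywise norm.* Apply Lemma A.1 to all $\binom m2$ pairs. Since $\|\Omega_A-\Omega_0\|_{\max}\ge K\theta/18$, the first claim follows. It implies the other two claims when $d$ is below any fixed constant, after reducing $c$. From now on $d$ is larger than a suitable absolute constant.

*Step 2: random regular graphs.* Put
$$k=\big\lfloor\min\{s_0\epsilon_L^{-q}/6,\ K/\epsilon_L,\ d^{1/5}\}\big\rfloor.$$
Then $k\ge\max\{1,\bar k/12\}$, $k\theta\le1/3$ and $6k(K\theta)^q\le s_0$. Every graph with degrees at most $k$ therefore gives $\Omega_A\in\mathcal U$.

Take $k+1$ disjoint groups of $N$ vertices, and join each pair of groups by an independent uniform perfect matching. The resulting graph $A$, known as a random lift of the complete graph, is $k$-regular on these vertices. A uniform matching contains $t$ prescribed pairs with probability at most $(N-t)!/N!\le(e/N)^t$. Hence, for every set $F$ of pairs,
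$$\mathbb P(F\subset A)\le(e/N)^{|F|}. \tag{14}$$

*Step 3: the Frobenius norm.* Fix groups of size $N=\lfloor m/(k+1)\rfloor$. The number of edges is $m_0=Nk(k+1)/2\ge dk/16$. By (12),
$$\|E\|_F\le\|\theta AG\|_F\le\tfrac32\theta\sqrt{2m_0}.$$
Apply (7) to a point mass. Since $\mathrm{KL}\le\log(1+\chi^2)$ and $\|E\|_2\le1/2$,
$$\mathrm{KL}(P_{\Gamma_A},P_I)\le-n\varrho\log\det(I-E^2)\le\tfrac43n\varrho\|E\|_F^2\le6c_2m_0\log d.$$

Let $\widehat A$ consist of the pairs $x<y$ with $|\widehat\Omega_{3x,3y}|>K\theta/36$, and let $\mathcal E=\{|\widehat A\triangle A|\le m_0/2\}$. Write $\mathbb P$ for the joint law of $A$ and the data. Let $\mathbb Q$ give $A$ the same law, but draw the data independently from $P_I$.

Two lifts that are both within distance $m_0/2$ of $\widehat A$ share at least $m_0/2$ edges. Condition on $\widehat A$ and fix one such lift, if any exists. A union bound over its edge subsets and (14) give
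$$\mathbb Q(\mathcal E)\le2^{m_0}(e/N)^{m_0/2}\le d^{-m_0/4}.$$
Fano's inequality, in the form $\mathbb P(\mathcal E)\log\{1/\mathbb Q(\mathcal E)\}\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2$, gives
$$\mathbb P(\mathcal E)\le24c_2+4\log2/\log d\le1/2.$$
Each pair in $\widehat A\triangle A$ produces an entry with error at least $K\theta/36$. Outside $\mathcal E$, therefore,
$$d^{-1}\|\widehat\Omega-\Omega_A\|_F^2\ge\frac k{32}\Big(\frac{K\theta}{36}\Big)^2\ge c\bar k\epsilon_L^2.$$

*Step 4: the spectral norm.* Now take $N=\lceil d^{1/4}\rceil$. Place the $v=(k+1)N\le4d^{9/20}$ vertices of the lift in $\{1,\dots,m\}$ by an independent uniform injection, with image $V$. By (14), the probability that some two vertices have 20 common neighbors is at most
$$v^{22}(e/N)^{40}=v^2\{e^2(k+1)/N\}^{20}=O(d^{-1/10}).$$
Our prior is the law of $A$ conditioned on there being no such pair.

Testing $\Gamma_A$ on the indicator of $V$ and using (12) shows that its largest eigenvalue is at least $1+2k\theta/3$. Since $k\theta\le1/3$, it follows that $\|\Gamma_A^{-1}-I\|_2\ge k\theta/2$. By (5),
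$$\|\Omega_A-\Omega_0\|_2\ge Kk\theta/12\ge c\bar k\epsilon_L.$$
It remains to prove that $\chi^2\le1$.

Let $J$ and $I_V$ be the all-ones matrix and the identity on $V$, padded with zeros. The bound on common neighbors gives $A^2\le kI_V+19J$. Since $AJ=kJ$, we get $A^t\le20k^{t-2}J$ for $t\ge3$. Combine these bounds with (12), $JE\le J/2$ and $k\theta\le1/3$ to obtain
$$E\le\theta A+C\theta^2J,\qquad E^2\le k\theta^2I_V+C\theta^2J. \tag{15}$$

Let primes denote an independent draw, and put $O=V\cap V'$. The row sums of $E'$ and $E'^2$ are at most $1/2$ and vanish outside $V'$. Thus (15) gives
$$\langle E,E'\rangle\le\theta\langle A,E'\rangle+C\theta^2|O|\le\theta^2\langle A,A'\rangle+Ck\theta^3|O|+C\theta^2|O|,$$
$$\langle E^2,E'^2\rangle\le Ck^2\theta^4|O|+C\theta^2|O|.$$
For $t\ge2$ we have
$$\mathrm{Tr}(EE')^t\le\|EE'\|_2^{t-2}\|EE'\|_F^2\le4^{2-t}\langle E^2,E'^2\rangle.$$
Summing the series for the logarithm yields
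$$-\log\det(I-EE')\le\langle E,E'\rangle+\langle E^2,E'^2\rangle\le C\theta^2\big(|A\cap A'|+|O|\big).$$

Put $z=d^{1/25}$. For $c_1$ small enough, (7) and (13) give
$$1+\chi^2\le\{1+O(d^{-1/10})\}\,\mathbb Ez^{|A\cap A'|+|O|},$$
where the expectation is now over two unconditioned draws.

Condition on $A$ and on both injections. At most $k|O|/2$ edges of $A$ lie inside $O$. Expanding $z^{|A\cap A'|}=\sum_{F\subset A\cap A'}(z-1)^{|F|}$ and using (14), we bound its conditional mean by
$$(1+ez/N)^{k|O|/2}\le e^{|O|},$$
because $zk/N\le d^{-1/100}$.

A fixed set of $t$ vertices lies in $V'$ with probability at most $(v/m)^t$. The same expansion therefore gives
$$\mathbb E(ez)^{|O|}\le(1+ezv/m)^v\le\exp(Cd^{-3/50}).$$
Hence $\chi^2\le1$ for large $d$, and Le Cam's argument completes the proof. □

### A.5 Proof of Lemma 4.1

*Proof.* The first part is the argument of Cai et al. (2011). Put $\mu=C_0Kr_n$ and $\Xi=\widehat\Omega_1-\Omega$. By (2), $\Omega$ is feasible in (3). The program separates over columns, so each column of $\widehat\Omega_1$ has $\ell_1$ norm at most that of the corresponding column of $\Omega$. Therefore
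$$\|\Sigma\Xi\|_{\max}\le\|\widehat R\widehat\Omega_1-I\|_{\max}+\|(\widehat R-\Sigma)\widehat\Omega_1\|_{\max}\le2\mu,$$
and $\|\Xi\|_{\max}\le t:=2K\mu$.

Fix a column $l$ and let $S=\{j:|\omega_{jl}|>t\}$. Then $|S|\le s_0t^{-q}$ and $\sum_{j\notin S}|\omega_{jl}|\le s_0t^{1-q}$. The comparison of column norms gives
$$\sum_{j\notin S}|\Xi_{jl}|\le\sum_{j\in S}|\Xi_{jl}|+2\sum_{j\notin S}|\omega_{jl}|.$$
Hence $\|\Xi\|_{L_1}\le\min\{4s_0t^{1-q},2K\}$.

Symmetrization preserves both the entrywise bound and the comparison of column norms. A symmetric matrix has $\|\cdot\|_2\le\|\cdot\|_{L_1}$ and $d^{-1}\|\cdot\|_F^2\le\|\cdot\|_{\max}\|\cdot\|_{L_1}$. This recovers the bounds for $\widehat\Omega_C$ quoted in Section 2.2.

Finally, expanding (10) gives
$$\widehat T-\Omega=-\Omega(\widehat R-\Sigma)\Omega+(I-\Omega\widehat R)\Xi+\Xi^T(I-\widehat R\widehat\Omega_1).$$
Each of the last two terms has entrywise norm at most $\mu\|\Xi\|_{L_1}$. □

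### A.6 Proof of Theorem 4.1

*Proof.* Since $s_0\ge K^q$, condition (11) gives $(Kr_n)^{1-q}\le\kappa_L/K\le1$. Thus $K^2r_n\le\kappa_L\le K$. In particular, $r_n\le1$ and $\epsilon_L=K\kappa_Lr_n$. Also $\ell^2\le4K$ and $K/\ell^2\le\kappa_L$.

We first bound the scoring error. Let $\Lambda$ be the logistic distribution function. Each cell defined by (8) has $\Lambda$-measure $1/\ell$, and $1/\Lambda'(s)\le4e^{|s|}$. So two points $s,s'$ in the same cell satisfy
$$|s-s'|\le4\ell^{-1}(e^{|s|}+e^{|s'|}).$$
Let $Z_j'$ be a conditionally independent copy of $Z_j$ given $X_j$. Writing $\|\cdot\|_4$ for the $L^4$ norm of a random variable, Jensen's inequality gives
$$\|Z_j-Y_j\|_4\le\|Z_j-Z_j'\|_4\le C/\ell. \tag{16}$$

Since $\mathbb E(Z_j\mid Z_j>s)\le s+1$ for $s\ge0$, we have $|Y_j|\le1+\log\ell\le\ell$. Some cutoff $\Delta$ has $|\Delta|\le\log2$, and $\mathrm{Cov}\{Y_j,I(Z_j>\Delta)\}=\phi(\Delta)$. Hence $\mathbb EY_j^2\ge4\phi(\log2)^2\ge1/3$, and $\beta\ge1/9$.

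Let $\alpha_t$ be the coefficients of $Y_j$ in the orthonormal Hermite basis. The cutoffs are symmetric, so only odd $t$ occur. Moreover,
$$\alpha_1=\mathbb E(Z_jY_j)=\mathbb EY_j^2,\qquad \sum_{t\ge3}\alpha_t^2\le\mathbb E(Z_j-Y_j)^2\le C/\ell^2.$$
On $[-1+\delta,1-\delta]$ we have $h(\rho)=\sum_t\alpha_t^2\rho^t$ and $t|\rho|^{t-1}\le1/\delta$. Thus all difference quotients of $h$ on $\mathbb R$ lie in $[\beta,\beta+C/\ell^2]$.

Put $U=S^Y-\mathbb ES^Y$. By (9) and (A1),
$$\widehat R-\Sigma=\beta^{-1}U+Q,\qquad \|Q\|_{\max}\le C\ell^{-2}\|U\|_{\max}.$$
Each $Y_j$ is sub-Gaussian with an absolute constant, being a conditional expectation of $Z_j$. Bernstein's inequality gives $\|U\|_{\max}\le Cr_n$ with probability at least $1-1/(2d)$. On this event (2) holds, and
$$\|\Omega Q\Omega\|_{\max}\le CK^2r_n/\ell^2\le C\epsilon_L.$$

The $(j,l)$ entry of $\Omega U\Omega$ is a centered sample mean of $(\Omega Y)_j(\Omega Y)_l$. Since $(\Omega Z)_j\sim N(0,\omega_{jj})$, (16) gives
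$$\|(\Omega Y)_j\|_4\le C\sqrt K+CK/\ell\le C\sqrt{K\kappa_L},\qquad |(\Omega Y)_j|\le K\ell.$$
By Bernstein's inequality for bounded variables, with probability at least $1-1/(2d)$,
$$\|\Omega U\Omega\|_{\max}\le CK\kappa_Lr_n+CK^2\ell^2r_n^2\le C\epsilon_L.$$
The last step uses $K^2r_n\le\kappa_L$ and $\ell^2\le4K$. Lemma 4.1 and (11) now give $\|\widehat T-\Omega\|_{\max}\le C_1\epsilon_L$.

On this event, thresholding at $2C_1\epsilon_L$ leaves an error of at most $3\min\{|\omega_{jl}|,C_1\epsilon_L\}$ in entry $(j,l)$. Summing over a column gives
$$\|\widehat\Omega_T-\Omega\|_{L_1}\le C\min\{K,s_0\epsilon_L^{1-q}\}=Ck_L\epsilon_L.$$
Since $\widehat\Omega_T$ is symmetric, (1) follows. Zero entries are removed, and entries of magnitude greater than $3C_1\epsilon_L$ are kept with the correct sign. □

### A.7 Proof of Theorem 5.1

*Proof.* Put $r_n'=\sqrt{\log d_2/n}$.

(1) Order the variables so that the first $m_2=\lfloor d_2/3\rfloor\ge2$ triples are binary. These triples satisfy (6) with $p_x=p(2)\le336/K$, and all the others satisfy it with $p_x=1$. We apply Lemma A.1 twice.

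First take all pairs of binary triples. Then $\varrho=p(2)^2$ and $1+r\ge m_2\ge d_2^{1/3}$, so we may use $\theta=c\min\{1,Kr_n'\}$. Next take the $m-1$ pairs containing the first triple. Then $\varrho=p(2)$ and $1+r\ge d^{1/3}$, so we may use $\theta=c\min\{1,\sqrt Kr_n\}$.

In both cases the entrywise separation is at least $K\theta/18$. The larger of the two separations gives the claim.

(2) The assumption implies $r_n\le1$. We choose the constants below so that all the events hold together with probability at least $1-d_2^{-1}$.

Let $S^Z$ be the sample second moment matrix of the latent vectors. The coordinates of $\Omega Z$ are Gaussian with variance at most $K$, so Bernstein's inequality gives
$$\|S^Z-\Sigma\|_{\max}\le Cr_n,\qquad \|\Omega(S^Z-\Sigma)\Omega\|_{\max}\le CKr_n. \tag{17}$$

Define a $d\times d$ matrix $H$ whose rows outside $B$ are zero, and
$$H_{jl}=\frac1n\sum_i\Big\{\frac{X_{ij}}{\phi(\widehat\Delta_j)}-Z_{ij}\Big\}Z_{il},\qquad j\in B,\quad 1\le l\le d.$$
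For a fixed vector $a$, Gaussian regression gives $\mathbb E(X_j\,a^TZ)=\phi(\Delta_j)\,\mathbb E(Z_j\,a^TZ)$. So with $\Delta_j$ in place of $\widehat\Delta_j$, the quantity $(Ha)_j$ is a mean of centered variables with sub-exponential norm at most $C(a^T\Sigma a)^{1/2}$.

By (A2) and the clipping,
$$|1/\phi(\widehat\Delta_j)-1/\phi(\Delta_j)|\le C|\bar X_j-\mathbb EX_j|.$$
This difference multiplies the sample mean of $X_j\,a^TZ$, a variable with sub-Gaussian norm at most $C(a^T\Sigma a)^{1/2}$. The Bernstein and Hoeffding inequalities therefore give, for $t\ge1$, with probability at least $1-Ce^{-t}$,
$$|(Ha)_j|\le C(a^T\Sigma a)^{1/2}\big(\sqrt{t/n}+t/n\big).$$
Take for $a$ the coordinate vectors and the columns of $\Omega$. Union bounds yield
$$\|H\|_{\max}\le Cr_n,\qquad \|H_{BB}\|_{\max}\le Cr_n',\qquad \|H\Omega\|_{\max}\le C\sqrt K\,r_n.$$

By construction, $\widehat R=S^Z+H+H^T+Q$ with $Q$ supported on $B\times B$. Applying (2) and the first bound in (17) to the $d_2$ variables in $B$ gives $\|Q\|_{\max}\le Cr_n'$. Thus (2) holds for the whole matrix, and
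$$\|\Omega(\widehat R-\Sigma)\Omega\|_{\max}\le CKr_n+2K\|H\Omega\|_{\max}+K^2\|Q\|_{\max}\le C\epsilon_{\rm mix}.$$
The remainder in Lemma 4.1 is at most $CK^{3/2}r_n$, which completes the proof. □

## References

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.

Dirksen, S., Li, W. and Maly, J. (2025). Subspace and DOA estimation under coarse quantization. arXiv:2502.17037.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2014). High dimensional semiparametric latent graphical model for mixed data. arXiv:1404.7236.

Feng, H. and Ning, Y. (2019). High-dimensional mixed graphical model with ordinal data: parameter estimation and statistical inference. *AISTATS*.

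Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Göbler, K., Miloschewski, A., Drton, M. and Mukherjee, S. (2022). High-dimensional undirected graphical models for arbitrary mixed data. arXiv:2211.11700.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*. arXiv:1703.04886.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Quan, X., Booth, J. G. and Wells, M. T. (2018). Rank-based approach for estimating correlations in mixed ordinal data. arXiv preprint.

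Singh, S. and Póczos, B. (2017). Nonparanormal information estimation. arXiv:1702.07803.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* 40.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
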